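# Reductions for Maximum Weight Matching That Pay Only for the Vertex Duals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a graph with n vertices, m edges, and integer weights at most N. Huang and Kavitha [2] and Pettie [3] reduce maximum weight matching to N maximum cardinality matching computations, and Pettie asks whether the dependence on N can be lowered. We lower it in two ways.

First, the factor N can be replaced by O(1 + σ̄), where σ̄ ≤ N is the degree-weighted average loss in the optimum caused by deleting one vertex. Our cardinality instances are minors of the input with O((1 + σ̄)m) edges in total, and the remaining work is O(log n) per edge. This bound depends on the instance, and it does not improve the worst-case sequential running time.

Second, every instance of maximum weight perfect matching reduces to O(1 + log N/log n) parallel rounds of instances on induced subgraphs with weights O(n⁴). Hence weighted matching in general graphs is in RNC, and weighted perfect matching in planar graphs is in NC, for all N ≤ 2^{polylog(n)}. The earlier algorithms known to us for non-bipartite graphs require N ≤ poly(n).

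*Keywords:* Graph algorithms, maximum matching, parallel algorithms

## 1. Introduction

Let G = (V, E, w) be a graph with integer edge weights at most N. The maximum weight matching problem (MWM) asks for a heaviest set of disjoint edges, whose weight we denote by OPT(G). The perfect version (MWPM) requires every vertex to be covered, and the cardinality version (MCM) is the case of unit weights.

On bipartite graphs with polynomially bounded weights, all three problems take m^{1+o(1)} time by minimum cost flow [10]. For general graphs the main sequential bounds on MWM are as follows.

| Time | Source |
|---|---|
| O(mn + n² log n) | Gabow [6] |
| O(m√n log(nN)) | Duan, Pettie, and Su [7] |
| O(N · MCM(m,n)) | Huang and Kavitha [2], Pettie [3] |
| N · m^{1+o(1)} (randomized) | the previous line with the preprint [9] |

The reduction in the third line was first proved for bipartite graphs by Kao, Lam, Sung, and Ting [1], who also bounded its cost in terms of the total edge weight. Pettie [3] derived it from Gabow's algorithms [4, 5]. He asked whether the factor N can be improved and whether there is a similar reduction for MWPM.

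The dependence on N is a more serious obstacle in parallel. The RNC algorithm of Mulmuley, Vazirani, and Vazirani [12] and the NC algorithms for planar graphs [13, 14] use work polynomial in N. For bipartite graphs, Orlin and Stein [16] traded this for a logarithmic factor in the depth by scaling. Scaling algorithms for general graphs [5, 7] must dismantle the blossoms inherited from the previous scale, and they do so by sequential searches.

**New Results.** Our theme is that large blossom duals cost nothing, since they are determined by the vertex duals. Define the *marginal value* of a vertex and its degree-weighted average by

$$\sigma(v)=\mathrm{OPT}(G)-\mathrm{OPT}(G-v)\in[0,N],\qquad \bar\sigma=\frac1{2m}\sum_{v}\deg(v)\,\sigma(v).$$

1. MWM reduces to MCM on minors of G whose total number of edges is at most
$$S=\sum_{uv\in E}\min\{w(uv),\;1+\sigma(u)+\sigma(v)\}$$
(Theorem 3.3). Thus S is at most Nm, at most the total edge weight, and at most (1 + 2σ̄)m. With [9], the expected running time is m^{1+o(1)} whenever σ̄ = n^{o(1)}, however large N is.

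2. Suppose we are given vertex prices within η of the vertex duals in an optimal solution of the kind Edmonds' algorithm produces. Then MWM and MWPM reduce to MCM instances with O((1 + η)m) edges in total (Theorem 3.4). No information about the blossoms is needed. This extends to general graphs the warm starts studied for bipartite matching in [17, 18].

3. Every MWPM instance reduces to O(1 + log N/log n) parallel rounds of MWPM instances with weights O(n⁴) (Theorem 4.3). The resulting algorithms have work polynomial in n and log N, rather than in n and N (Theorem 4.4).

The first result is a new implementation and analysis of the algorithm in [3–5]. The third builds on a structure theorem of Gabow [5] and of Cygan, Gabow, and Sankowski [11], which Sankowski [14] also uses. What we add to it is a way to compress the weights.

These results do not settle Pettie's questions in the worst case. The parameter σ̄ can be Θ(N), and the third result calls an oracle for small weights rather than unit weights.

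## 2. Preliminaries

Graphs are simple and have no isolated vertices. In MWM we discard edges of non-positive weight, which changes neither OPT nor σ. Sequential time bounds charge unit cost for arithmetic on weights.

### 2.1. The Dual LP

Edmonds' dual [19] has a variable y(v) ≥ 0 for each vertex and a variable z(B) ≥ 0 for each odd set B with |B| ≥ 3. Put

$$yz(uv)=y(u)+y(v)+\sum_{B\ni u,v}z(B),\qquad D(y,z)=\sum_v y(v)+\sum_B z(B)\lfloor |B|/2\rfloor .$$

The pair (y, z) is *feasible* if yz(e) ≥ w(e) for every edge e, and e is *tight* if equality holds. A feasible pair is *optimal* if D(y,z) = OPT(G). For MWPM the sign constraint on y is dropped, and D must equal the maximum weight of a perfect matching.

Write M[B] for the edges of a matching M that lie inside B, and call B *full* if |M[B]| = ⌊|B|/2⌋. Expanding the definitions gives

$$D(y,z)-w(M)=\sum_{v\text{ free}}y(v)+\sum_{e\in M}\big(yz(e)-w(e)\big)+\sum_B z(B)\big(\lfloor |B|/2\rfloor-|M[B]|\big).\tag{1}$$

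For a feasible pair, every term on the right is non-negative.

### 2.2. Blossoms and Marginal Values

A single vertex is a trivial *blossom*. Given an odd number k ≥ 3 of disjoint blossoms, joined in a cycle by k edges, their union B is a blossom with those k *children*. Its edge set E_B consists of the cycle edges and the edge sets of the children. The following standard fact is proved by induction.

(∗) For every v ∈ B, the set E_B contains a perfect matching of B − v in which B and all its sub-blossoms are full.

The *roots* of a nested family Ω of blossoms are its maximal members. We count trivial blossoms, so the roots partition V. A feasible pair (y, z) is *structured* if z is supported on such a family and E_B consists of tight edges for every B ∈ Ω. Edmonds' algorithm returns a structured optimal pair.

**Lemma 2.1.** *Let (y, z) be optimal for MWM.*

*(a) For every v we have y(v) ≤ σ(v).*

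*(b) If (y, z) is structured, then σ(v) ≤ 2 max_u y(u) for every v.*

*Proof.* For (a), apply (1) to a maximum weight matching of G − v.

For (b), delete non-trivial roots with z = 0 from Ω until none remain. Let M be a maximum weight matching. By (1), its edges are tight, its free vertices have y = 0, and every set with z > 0 is full.

Let B be the root containing v. Exactly one vertex b of B is not matched inside B. Delete the matched edge bu at b, if there is one, and replace M[B] by the matching of B − v given by (∗). The new matching misses v and uses only tight edges. Every set with z > 0 is still full, because bu lies in no blossom. The only vertices that can have become free are v and u. By (1), the weight has dropped by at most 2 max y. ∎

## 3. A Reduction to Maximum Cardinality Matching

We use Gabow's algorithm in the form given by Pettie [3], with a change of variables. An integer threshold t descends from N to 0, and we maintain an optimal solution for the weights w − t. Our y is the y of [3] minus t/2.

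**Property 3.1.** At the start of iteration t we have a matching M, a nested family Ω, and duals y, z satisfying the following.

1. The y-values are non-negative multiples of 1/2. The z-values are non-negative integers supported on Ω, and they are positive on non-trivial roots.
2. yz(e) ≥ w(e) − t for every edge e.
3. Equality holds for e ∈ M and for e ∈ E_B with B ∈ Ω.
4. Every B ∈ Ω is full, and every free vertex has y = 0.

While describing the algorithm, we call e tight if yz(e) = w(e) − t. We store only the matched edges between roots and the free vertex of each free root. The rest of M is supplied by (∗).

*Initialization.* Set t = N, M = ∅, y = 0, and z = 0, with all blossoms trivial. While t ≥ 1, perform the four steps below.

*Augmentation.* Let H_t be the graph on the roots formed by the tight edges that join different roots. Obtain a maximum cardinality matching of H_t from the oracle. Augment M along all augmenting paths in the symmetric difference of the two matchings. Now M is maximum in H_t, and no vertex has become free.

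*Search.* Grow Edmonds' alternating forest in H_t from the free roots. Add each shrunken odd cycle to Ω with z = 0. Since M is maximum, the search ends with each root labeled *outer*, *inner*, or *neutral*, and the following hold.

- Free roots are outer, and every new blossom lies in an outer root.
- A matched edge between roots joins an outer root to an inner one, or joins two neutral roots.
- Every tight edge leaving an outer root ends in an inner root.
- Every vertex of an outer root is connected to a free vertex by tight edges.

*Dual Adjustment.* Add 1/2 to y throughout each neutral root, and add 1 to y throughout each inner root. Add 1 to z on non-trivial outer roots, and subtract 1 from z on non-trivial inner roots. Decrease t by 1.

*Dissolution.* While some non-trivial root has z = 0, remove it from Ω.

We check that Property 3.1 is preserved. The quantity w(e) − t rises by 1 for every edge. So does yz(e), if e lies inside a root or is matched.

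Slack therefore decreases only on outer–neutral edges, by 1/2, and on edges between different outer roots, by 1. Neither kind is tight, and all slacks are multiples of 1/2. The y-values at the ends of a tight edge have an integer sum, so y is integral on outer roots. An edge between different outer roots thus has slack at least 1.

Finally, non-trivial inner roots existed before the iteration and so had z ≥ 1. When t reaches 0, identity (1) shows that M and (y, z) are optimal.

The purpose of the change of variables is that **y never decreases**. The final duals are optimal, so Lemma 2.1(a) gives

$$y(v)\le\sigma(v)\quad\text{throughout the execution.}\tag{2}$$

Call an edge *live* in iteration t if w(e) ≥ t and its ends lie in different roots at the start of the iteration. For e = uv, let λ(e) = min{w(e), 1 + σ(u) + σ(v)}, so that S = Σ_e λ(e).

**Lemma 3.2.** *Every edge of H_t is live in iteration t. An edge e is live in at most λ(e) iterations.*

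*Proof.* If e = uv joins different roots, then yz(e) = y(u) + y(v). If e is also tight, then w(e) − t = y(u) + y(v) ≥ 0, so e is live. If e is live, then Property 3.1(2) and inequality (2) give

$$0\le w(e)-t\le y(u)+y(v)\le\sigma(u)+\sigma(v).$$

At most λ(e) integers t ≥ 1 satisfy these inequalities. ∎

### 3.1. Implementation and Efficiency

To benefit from Lemma 3.2 we must avoid scanning the whole graph in each iteration.

*Roots and duals.* Each root keeps its vertices in a balanced search tree with lazy additions, arranged so that every sub-blossom is an interval. The following operations take O(log n) time each: finding the root of a vertex, reading its y-value, adding a constant to y throughout a root, concatenating, and splitting.

We do not store z. For a root B and an edge uv of its cycle, tightness gives

$$z(B)=w(uv)-t-y(u)-y(v).$$

*Edges.* Sort the edges by weight. Every edge with w(e) ≥ t is either in the list of live edges or *parked* at some blossom of Ω containing both its ends. At the start of iteration t we examine three kinds of edges:

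- those of weight t;
- those that were live in the preceding iteration;
- those parked at a blossom that has just been dissolved.

An examined edge is declared live if its ends have different roots. Otherwise it is parked at their common root.

An edge e = uv is examined once for the first reason and at most λ(e) times for the second. Dissolution takes place only within a root that was inner in that iteration. Each examination for the third reason therefore follows an increase of y(u) by 1, so by (2) there are at most σ(u) of them. There are also at most w(e) of them, one per iteration. The total number of examinations is O(S).

*Iterations.* A root that meets no live edge is free, hence outer, and requires no work. If there are no live edges at all, we lower t directly to the next edge weight, or to 0 if there is none. The skipped iterations change only the implicit z-values.

An iteration with h ≥ 1 live edges involves O(h) roots. We remove isolated vertices and parallel edges from H_t before calling the oracle. Apart from that call, the first three steps take O(h log n) time and create O(h) parent–child links in Ω.

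To dissolve a blossom, split its tree into its children and locate the child containing the end of its matched edge. Then pair the other children along the cycle. This takes O(log n) time per link, which we charge to the creation of the link. At the end we recover M by expanding all blossoms in the same way, starting in each free root from its stored free vertex.

Blossoms are connected, so every H_t is a minor of G. We have proved the following.

**Theorem 3.3.** *A maximum weight matching of G can be computed with O(S log n) time and at most N calls to an MCM algorithm. The calls are made on minors of G, or on subgraphs if G is bipartite, and their total number of edges is at most*

$$S\le m\cdot\min\{N,\;1+2\bar\sigma\}.$$

*In particular, if each such graph with h edges can be solved in time h·f, then the total time is O((1 + σ̄) m (f + log n)). The algorithm need not know σ.*

With the algorithm of Micali and Vazirani [8] the time is O(S√n), deterministically. The preprint [9] gives an algorithm that runs in h^{1+o(1)} time on such a graph and returns a maximum matching with probability at least 2/3. The Search step detects a matching that is not maximum, so we may repeat each call until it succeeds. This gives expected time S·n^{o(1)}.

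The gap between S and the earlier bounds is unbounded. Build a graph from a single vertex by adding ears P₁, …, P_k of odd length. Give every edge of P_i the weight w_i, where w₁ ≥ … ≥ w_k ≥ 1 are arbitrary, and put w_{k+1} = 0. The vertices of the first i ears form a blossom; add w_i − w_{i+1} to its z-value. Together with y = 0 this is a structured pair, and it is optimal by (∗) and (1). Lemma 2.1(b) gives σ = 0, so S = m regardless of N.

### 3.2. Estimated Duals and Perfect Matchings

Large marginal values do no harm if the vertex duals can be estimated.

**Theorem 3.4.** *Suppose we are given p: V → ℤ such that |p(v) − y\*(v)| ≤ η for all v, where η is an integer and (y\*, z\*) is some structured optimal pair for MWM. Then MWM reduces to MCM calls on minors of G with O((1 + η)m) edges in total, plus O((1 + η)m log n) time. The same holds for MWPM, with (y\*, z\*) a structured optimal pair for MWPM. The algorithm need not know η.*

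*Proof.* First suppose η is known, and consider MWM. Define

$$\ell(v)=\max\{0,\;p(v)-\eta-1\},\qquad w'(uv)=w(uv)-\ell(u)-\ell(v),\qquad y'=y^*-\ell .$$

Then 0 ≤ y′ ≤ 2η + 1, and y′(v) ≥ 1 whenever ℓ(v) > 0.

The pair (y′, z\*) is structured for w′, since no slack has changed. Let M\* be optimal for w. Its free vertices have y\* = 0, and hence y′ = 0. By (1), both M\* and (y′, z\*) are optimal for w′.

By Lemma 2.1(b), all marginal values under w′ are at most 4η + 2. Theorem 3.3 therefore finds an optimal matching M for w′ with S ≤ (8η + 5)m. By (1), M covers every vertex with ℓ > 0. Hence every matching M′ satisfies

$$w(M')\le w'(M')+\sum_v\ell(v)\le w'(M)+\sum_v\ell(v)=w(M).\tag{3}$$

For MWPM take ℓ = p − η − 1 without truncation, so that 1 ≤ y′ ≤ 2η + 1. An optimal perfect matching for w makes every term of (1) vanish for w′, so (y′, z\*) is optimal for MWM under w′. The same bound on S follows. The matching M is perfect because y′ > 0, and (3) holds for every perfect M′.

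If η is unknown, try the values 1, 2, 4, …. Abandon a trial when its count of live edges or of examinations exceeds the bound proved for that value. Accept a completed trial if M covers every vertex with ℓ > 0, or every vertex in the perfect case. By (3), an accepted answer is optimal even if the trial value was too small. The costs of the trials form a geometric series. ∎

## 4. A Reduction to Small Weights

We now give a scaling algorithm that passes only one number per vertex from each scale to the next. It never constructs a blossom.

Assume that G has a perfect matching and weights in {0, …, N}. Form H by adding a vertex r joined to all of V by edges of weight 0. For every vertex v of H, the graph H − v has a perfect matching, with n/2 edges. Let μ(v) be the maximum weight of such a matching. The original problem is the case v = r.

Define the *level* of an edge of H by

$$a(uv)=w(uv)+\mu(u)+\mu(v).$$

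Let a₁ < … < a_q be the distinct levels, and let E_i = {e : a(e) ≥ a_i}. Let ν_i be the sum of ⌊|C|/2⌋ over the components C of (V(H), E_i). For a matching M put

$$d_i(M)=\nu_i-|M\cap E_i|,$$

which is a non-negative integer.

The next lemma restates the structure found in [5, 11]. We derive it from Section 3.

**Lemma 4.1.** *If M_v is a maximum weight perfect matching of H − v, then d_i(M_v) = 0 for all i.*

*Proof.* Add L = nN + 1 to every weight of H. All maximum weight matchings of H, and of each H − v, now have n/2 edges. The marginal values are therefore σ(v) = μ_max − μ(v) ≤ nN/2, where μ_max = max_u μ(u).

Let (y, z) and Ω be the structured optimal solution computed in Section 3 for these weights. An edge uv between different roots would satisfy L ≤ y(u) + y(v) ≤ nN, which is impossible. Since H is connected, V(H) is the only root.

Applying (1) to the matching given by (∗) shows that σ(v) ≤ y(v). Together with Lemma 2.1(a), this gives y = σ. Now apply (1) to M_v. The term y(v) accounts for the whole left side. Hence the edges of M_v are tight, and every set with z > 0 is full in M_v.

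Put ζ(e) = Σ_{B ⊇ e} z(B) and c = L − 2μ_max. Feasibility says that a(e) + c ≤ ζ(e), with equality on blossom edges and on M_v.

Fix i, and call a non-trivial blossom B *deep* if Σ_{A ⊇ B} z(A) ≥ a_i + c. Every edge of E_i lies in a deep blossom, namely the smallest blossom containing it. Conversely, every tight edge inside a deep blossom belongs to E_i. So the non-trivial components of (V(H), E_i) are exactly the maximal deep blossoms.

A maximal deep blossom is either V(H) or has z > 0, so it is full in M_v. The edges of M_v inside it are tight and thus lie in E_i. Therefore |M_v ∩ E_i| = ν_i. ∎

### 4.1. Compressing the Levels

For 2 ≤ i ≤ q let g_i = a_i − a_{i−1}. Every matching M with n/2 edges satisfies

$$a(M)=a_1n/2+\sum_{i\ge2}g_i\big(\nu_i-d_i(M)\big).$$

If M misses v, then a(M) − w(M) = Σ_{u ≠ v} μ(u) depends only on v. Comparing M with M_v and using Lemma 4.1, we get

$$w(M)=\mu(v)-\mathrm{loss}(M),\qquad\text{where }\ \mathrm{loss}(M)=\sum_{i\ge2}g_i\,d_i(M).\tag{4}$$

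A nearly optimal matching must have d_i = 0 at every large gap, so the exact size of such a gap is irrelevant. Define

$$\bar g_i=\min\{g_i,n\},\qquad \bar a(e)=\sum_{i\ge2:\ e\in E_i}\bar g_i,\qquad \overline{\mathrm{loss}}(M)=\sum_{i\ge2}\bar g_i\,d_i(M).$$

Then

$$\bar a(M)=A-\overline{\mathrm{loss}}(M),\qquad\text{where }\ A=\sum_{i\ge2}\bar g_i\nu_i .\tag{5}$$

The constant A does not depend on M or v. For every M, either the two losses are equal or both are at least n.

**Lemma 4.2.** *Let K ≥ 2 and b: E(H) → {0, …, K − 1}. Put w′ = Kw + b and w̄ = Kā + b, and define μ′ and μ̄ from these weights as μ was defined from w. For every v, the graph H − v has the same maximum weight perfect matchings under w′ and under w̄. Moreover,*

$$\mu'(v)=K\mu(v)+\bar\mu(v)-KA .$$

*Proof.* Let M be a perfect matching of H − v. By (4) and (5),

$$w'(M)=K\mu(v)+\big[\,b(M)-K\,\mathrm{loss}(M)\,\big],$$

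$$\bar w(M)=KA+\big[\,b(M)-K\,\overline{\mathrm{loss}}(M)\,\big].$$

Both brackets are non-negative for M = M_v. If the two losses of M differ, then both are at least n. In that case both brackets are negative, because b(M) < Kn. In every other case the brackets are equal. They therefore have the same maximum and the same maximizers. ∎

### 4.2. Implementation and Efficiency

Let K be a power of two with n ≤ K < 2n. Write the weights in base K, using R = O(1 + log N/log n) digits, and let w_j consist of the j leading digits. We maintain the function μ for w_j up to an additive constant. This suffices, because such a constant shifts all levels equally and leaves ā unchanged.

Initially w₀ = 0 and μ = 0. Round j = 1, …, R has three steps.

*Compression.* Compute the levels from w_{j−1} and μ. Sort them and obtain ā by prefix sums. Put w̄ = Kā + b, where b is the j-th digit. Since q ≤ m + n ≤ n², we have 0 ≤ w̄ < 2n⁴.

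*Queries.* In parallel, solve MWPM under w̄ on G and on G − u − v for all distinct u, v ∈ V. Then μ̄(r) is the optimum for G. For v ∈ V, the value μ̄(v) is the maximum over u ≠ v of w̄(ru) plus the optimum for G − u − v. Graphs without a perfect matching contribute −∞.

*Update.* Set μ ← Kμ + μ̄.

By Lemma 4.2, the invariant on μ is maintained. The same lemma shows that the matching found for G in round R is optimal for w_R = w. All numbers have O(log(nN)) bits, and outside the queries we only add, shift, compare, and sort.

**Theorem 4.3.** *MWPM on a graph G with weights in {0, …, N} reduces to O(1 + log N/log n) rounds. Each round makes O(n²) simultaneous MWPM calls on induced subgraphs of G, with integer weights in [0, 2n⁴). The rest of each round is deterministic, with depth polylog(n + log N) and work poly(n, log N).*

We apply this to three known results for polynomially bounded integer weights.

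- MWPM is in RNC on general graphs [12].
- MWPM is in NC on planar graphs [13, 14].
- MWPM is in NC on graphs excluding a fixed one-crossing minor [15].

Each of these classes is closed under taking induced subgraphs. In the randomized case we run O(log(nR)) copies of every call and keep the best valid answer, so that all calls succeed with high probability.

On general graphs MWM reduces to MWPM. Take two copies of G and join corresponding vertices by edges of weight 0. An optimal perfect matching then restricts to a maximum weight matching in each copy.

**Theorem 4.4.** *The following problems can be solved in depth (1 + log N)·polylog(n + log N) and work poly(n, log N):*

*(a) MWM and MWPM on general graphs, with high probability;*

*(b) MWPM on planar graphs, and on graphs excluding a fixed one-crossing minor, deterministically.*

*For N ≤ 2^{polylog(n)}, these problems are therefore in RNC and NC, respectively.*

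## 5. Conclusion

The size of the blossom duals need not enter the cost of weighted matching, either in a reduction to cardinality matching or in scaling. The hard instances for Theorem 3.3 are those with large vertex duals. On bipartite graphs such duals can be found by minimum cost flow. Can that method be combined with ours to give an m^{1+o(1)} log N bound on general graphs? Can the small-weight oracle in Theorem 4.3 be replaced by a cardinality oracle, with only polylogarithmically more rounds?
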